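\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[A short proof of robustness for regime-switching diffusions]
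{A Short Proof of Robustness to Incorrect Models for Nondegenerate Controlled Regime-Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the continuity and robustness theorems of Pradhan and Rathia for nondegenerate controlled regime-switching diffusions with bounded costs. If models with common Lipschitz, growth and ellipticity constants converge to the true model, then their optimal values converge, and their optimal Markov policies are asymptotically optimal for the true model. This holds for the discounted, finite-horizon and exit-time costs, and also for the ergodic cost under irreducibility and a common Lyapunov condition. All four cases follow from one estimate, obtained by applying It\^o's formula along the incorrect model to the solution of a linear equation for the true model. The proof uses no Hamilton--Jacobi--Bellman equation, no topology on policies and no invariant measure.
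\end{abstract}

\maketitle

\section{Introduction}

A feedback law is computed from a model and then run on a system that the model describes only approximately. One would like the resulting loss to be small when the model is good. To be precise, let $\cJ^U$ and $\cJ^U_n$ be the costs of a control $U$ in the true model and in the $n$th approximating model, with infima $\cJ^*$ and $\cJ_n^*$. Let $v_n^*$ be an optimal Markov policy for model $n$. \emph{Continuity} means that $\cJ_n^*\to\cJ^*$, and \emph{robustness} means that $\cJ^{v_n^*}\to\cJ^*$.

For Markov decision processes these questions are treated in \cite{KY,KRY}, and \cite{DOY} relates them to minimax formulations. In continuous time, Reisinger and Zhang \cite{RZ} obtained Lipschitz stability for regularized exit-time problems with finitely many actions. Pradhan and Y\"uksel \cite{PY} proved continuity and robustness for nondegenerate diffusions under four cost criteria.

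The control theory of regime-switching diffusions was developed in \cite{GAM93,GAM97}. Pradhan and Rathia \cite{PR} extended the results of \cite{PY} to this setting, and it is their theorems that we prove again here. For each criterion they characterize optimal policies by a coupled Hamilton--Jacobi--Bellman (HJB) system, extract a limit of its solutions, and identify that limit. For robustness they extract a limit of the policies $v_n^*$ in Borkar's topology \cite{Bor} and pass to the limit in two more systems. The ergodic case also requires existence and uniqueness theory for the ergodic HJB and Poisson systems. Their later paper \cite{PR2} applies the same method to the approximation of policies.

We instead compare the two models under all Markov policies at once, so optimal policies never have to be characterized. Given any control for model $n$, we disintegrate its occupation measure to get a Markov policy $v$. We solve the \emph{linear} equation for the cost of $v$ in the \emph{true} model, and apply It\^o's formula to the solution along model $n$. Only the difference of the coefficients survives, and Krylov's inequality bounds its contribution.

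The ingredients are classical. Comparing two generators by It\^o's formula is the Duhamel, or second resolvent, identity. See \cite{HRW} for its use with uncontrolled diffusions, and the simulation lemma of \cite{KS} for a discrete relative. Disintegration of occupation measures is the device of \cite{Gy,GAM93,BB}. We also use one step of Howard's policy improvement \cite{How}, and the usual combination of irreducibility with the strong maximum principle for weakly coupled systems \cite{GAM97,ABG}. Our contribution is to show that these tools suffice.

\medskip
\noindent\textbf{Contributions.}
We work under the hypotheses of \cite{PR}. Remark~\ref{R:reading} makes explicit two uniformities in them that are used in \cite{PR} and cannot be dropped.
\begin{enumerate}
\item \textbf{One estimate.} For a cost stopped on leaving a smooth bounded domain, with smooth terminal data, the error in the value and the performance loss are at most a constant times an $L^p$ distance between the coefficients (Theorem~\ref{T:stop}).
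\item \textbf{Continuity and robustness.} Theorems~\ref{T:disc}, \ref{T:erg}, \ref{T:fin} and \ref{T:exit} contain Theorems 3.3--3.4, 4.3 and 4.5, 5.3--5.4, and 6.3--6.4 of \cite{PR}, respectively. The ergodic result, under irreducibility and a common Lyapunov condition, is deduced from the discounted one.
\end{enumerate}
Apart from well-posedness of the dynamics, the tools we quote are textbook results, and every PDE theorem among them concerns a scalar linear equation.

\medskip
\noindent\textbf{Paper organization.}
Section~2 sets up the problem and Section~3 proves the basic estimate. Sections~4--7 treat the four criteria. Section~8 gives two examples concerning the hypotheses, and Section~9 concludes. The appendix is needed only when the finite-horizon terminal cost is discontinuous or the exit domain is not smooth.

\section{Description of the problem}

Let $\bU$ be a compact metric space and $\bS=\{1,\dots,N\}$. We write $z=(x,i)$ for a point of $\Rd\times\bS$. The state $(X_t,S_t)$ obeys
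\[
dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t ,
\]
and $S_t$ jumps from $i$ to $j\neq i$ at rate $m_{ij}(X_t,U_t)\ge0$, driven by a Poisson random measure independent of $W$. With $m_{ii}=-\sum_{j\ne i}m_{ij}$ and $a=\frac12\sigma\sigma^{\mathsf T}$, the generator is
\[
\cL_\zeta f(x,i)=\Tr\bigl(a(x,i)\nabla^2f(x,i)\bigr)+b(x,i,\zeta)\cdot\nabla f(x,i)+\sum_{j}m_{ij}(x,\zeta)f(x,j).
\]

An \emph{admissible} control $U$ is a progressively measurable, non-anticipative process with values in the probability measures on $\bU$. It may be defined on any filtered space carrying the noises and a solution. Functions of $\zeta\in\bU$ are extended to measures by integration. A control is \emph{precise} if its values are point masses, \emph{Markov} if $U_t=v(t,X_t,S_t)$ with $v$ Borel, and \emph{stationary} if in addition $v$ does not depend on $t$.

\subsection{Assumptions}
The numbering follows \cite{PR}. Requirements of \cite{PR} that we do not need are omitted.
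\begin{itemize}
\item[(A1)] The functions $b,\sigma,m_{ij}$ are continuous and $|m_{ij}|\le M$. On each ball $B_R$ they are Lipschitz in $x$, with a constant $C_R$ independent of $\zeta$.
\item[(A2)] $\langle b(x,i,\zeta),x\rangle^++\Tr(\sigma\sigma^{\mathsf T})(x,i)\le C_0(1+|x|^2)$.
\item[(A3)] $a(x,i)\ge C_R^{-1}I$ for $x\in B_R$.
\item[(A4)] If $\emptyset\ne\bS_1\subsetneq\bS$, there are $i\in\bS_1$ and $j\notin\bS_1$ such that $\breve m_{ij}:=\min_\zeta m_{ij}(\cdot,\zeta)$ is positive on a set of positive Lebesgue measure.
\item[(A5)] The running cost $c\colon\Rd\times\bS\times\bU\to[0,M]$ is continuous.
\end{itemize}
Under (A1)--(A3), each Markov control determines a unique solution, which is a Markov process; see \cite[Theorem 2.1]{GAM93} and \cite[Chapter 5]{ABG}.

\subsection{Cost criteria}
Let $\tau(D)=\inf\{t\ge0:X_t\notin D\}$. Given a discount rate $\beta$, put $e_t=\exp(-\int_0^t\beta(X_s,S_s,U_s)\,ds)$. The discounted, ergodic, finite-horizon and exit-time costs are
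\begin{align*}
\cJ_\alpha^U(z)&=\E_z^U\int_0^\infty e^{-\alpha t}c(X_t,S_t,U_t)\,dt,\\
\cE^U(z)&=\limsup_{T\to\infty}\frac1T\,\E_z^U\int_0^Tc(X_t,S_t,U_t)\,dt,\\
\cJ_T^U(z)&=\E_z^U\Bigl[\int_0^Tc(X_t,S_t,U_t)\,dt+c_T(X_T,S_T)\Bigr],\\
\cJ_e^U(z)&=\E_z^U\Bigl[\int_0^{\tau(\cO)}e_t\,c(X_t,S_t,U_t)\,dt+e_{\tau(\cO)}\,h(X_{\tau(\cO)},S_{\tau(\cO)})\Bigr].
\end{align*}
Here $\alpha>0$, $c_T$ is bounded and Borel, and $\cO$ is any bounded domain. The rate $\beta\ge0$ is continuous on $\bar\cO\times\bS\times\bU$. As in \cite[Theorem 6.1]{PR}, $h$ is continuous on $\partial\cO\times\bS$ and the exit-time cost equals $h$ there.

The infima over $U$ of $\cJ^U_\alpha$, $\cJ^U_T$ and $\cJ^U_e$ are denoted by $V_\alpha$, $\cJ_T^*$ and $\cJ_e^*$. The ergodic value is $\cE^*=\inf_z\inf_U\cE^U(z)$.

\subsection{Approximating models}
Objects belonging to the model $(b_n,\sigma_n,m^n_{ij},c_n)$ carry an index $n$. The true model has index $n=\infty$, which is usually dropped. The state process is written $(X,S)$ in every model.
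\begin{itemize}
\item[(A6)] All models satisfy (A1)--(A3) and (A5) with the same constants $C_R,C_0,M$. For almost every $x$, we have $\sigma_n(x,i)\to\sigma(x,i)$ and, whenever $\zeta_n\to\zeta$,
\[
b_n(x,i,\zeta_n)\to b(x,i,\zeta),\quad m^n_{ij}(x,\zeta_n)\to m_{ij}(x,\zeta),\quad c_n(x,i,\zeta_n)\to c(x,i,\zeta).
\]
\end{itemize}

\begin{remark}\label{R:reading}
The wording of (A6) in \cite{PR} does not say that the constants are independent of $n$, or that the null set is independent of $(\zeta_n)$. The proofs there rely on such uniformity: the constant in \cite[(3.4)]{PR} is independent of $n$, and the coefficients are taken to converge uniformly on compact sets. Section~8 shows that continuity of the value is false if either uniformity is simply dropped.
\end{remark}

Define
\[
\varepsilon_n(x)=\max_{i,j,\zeta}\bigl(|a_n-a|+|b_n-b|+|m_{ij}^n-m_{ij}|+|c_n-c|\bigr).
\]
Since $\bU$ is compact, $\varepsilon_n\to0$ almost everywhere. Convergence at one point and the common Lipschitz constants bound the coefficients on each ball, uniformly in $n$. By dominated convergence,
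\begin{equation}\label{eps}
\|\varepsilon_n\|_{L^p(B_R)}\to0\qquad\text{for all }R,p<\infty .
\end{equation}

\subsection{Continuity and robustness problems}
Both problems reduce to one property of a cost criterion $\cJ$. Let $\fM$ be the set of Markov controls if the horizon is finite, and the set of stationary Markov controls otherwise. Let $\fM^\circ$ consist of the precise controls in $\fM$, and put $\cJ^\circ=\inf_{v\in\fM^\circ}\cJ^v$, computed in the true model.

\begin{definition}
Given a set $K$ of initial states and $n\le\infty$, the \emph{discrepancy} $\Delta_n$ is the least $\delta\in[0,\infty]$ such that, on $K$,
\begin{equation}\label{def}
|\cJ_n^v-\cJ^v|\le\delta\quad\text{for all }v\in\fM,\qquad
\cJ_n^U\ge\cJ^\circ-\delta\quad\text{for all admissible }U.
\end{equation}
The criterion is \emph{uniformly robust} on $K$ if $\Delta_\infty=0$ and $\Delta_n\to0$.
\end{definition}

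\begin{lemma}\label{L:red}
\textup{(i)} If $\cJ$ is uniformly robust on $K$, then on $K$ we have $\cJ^*=\cJ^\circ$ and
\begin{equation}\label{concl}
|\cJ_n^*-\cJ^*|\le\Delta_n,\qquad
0\le\cJ^v-\cJ^*\le\cJ_n^v-\cJ_n^*+2\Delta_n\quad(v\in\fM).
\end{equation}
\textup{(ii)} Uniform robustness on $K$ is preserved by limits of criteria, with the same class $\fM$, that are uniform in $n\le\infty$, $U$ and $z\in K$.
\end{lemma}

\begin{proof}
By \eqref{def}, $\cJ^\circ-\Delta_n\le\cJ_n^*\le\inf_{\fM^\circ}\cJ_n^v\le\cJ^\circ+\Delta_n$. Taking $n=\infty$ gives $\cJ^*=\cJ^\circ$, and \eqref{concl} follows. For (ii), changing all costs by at most $\eta$ changes each $\Delta_n$ by at most $2\eta$.
\end{proof}

The first inequality in \eqref{concl} gives continuity, and the second, with $v=v_n^*$, gives robustness. The proof is unchanged if the infima $\cJ_n^*$ are taken over any class of admissible controls containing $\fM^\circ$. In particular it covers the precise, state-adapted controls of \cite{PR}.

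\subsection*{Notation}
$B_R$ is the open ball of radius $R$ about the origin, $\tau_R=\tau(B_R)$, and $K_r=\bar B_r\times\bS$. From now on $p=2d+2$. Function spaces over $D\times\bS$ are products of $N$ scalar spaces. For a Markov control $v$, the symbols $\cL_v$ and $c_v$ denote $\cL_\zeta$ and $c$ with $v$ substituted for $\zeta$. Constants $C$ never depend on $n$ or on the control.

\section{Analysis of a Stopped Cost}

Fix a horizon $T\in(0,\infty]$ and a bounded $C^{1,1}$ domain $D$, which we take to be a ball if $T<\infty$. Fix also a continuous $\beta\ge0$ on $\bar D\times\bS\times\bU$ and a smooth function $g$ on $\Rd\times\bS$. With $\theta=\tau(D)\wedge T$, the \emph{stopped cost} is
\[
\cJ_n^U(z)=\E_z^U\Bigl[\int_0^\theta e_t\,c_n(X_t,S_t,U_t)\,dt+e_\theta\,g(X_\theta,S_\theta)\Bigr].
\]
The following notation lets us treat both kinds of horizon together:
\[
\begin{array}{llll}
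T=\infty:&Q=D\times\bS,&Y_t=(X_t,S_t),&\cW=W^{2,p}(Q);\\[2pt]
T<\infty:&Q=(0,T)\times D\times\bS,&Y_t=(t,X_t,S_t),&\cW=W^{1,2,p}(Q).
\end{array}
\]
Since $p>d+2$, the map $u\mapsto(u,\nabla u)$ is compact from $\cW$ to the continuous functions on $\bar Q$. Let $\cW_0$ be the subspace of functions that vanish when $x\in\partial D$ or $t=T$. Put
\[
A^n_\zeta=\partial_t+\cL_\zeta^n-\beta(\cdot,\zeta),
\]
where $\partial_t$ is omitted if $T=\infty$. We use two classical facts.
\begin{itemize}
\item[(F1)] \emph{Krylov's inequality} \cite[\S2.2]{Kr}. Suppose that, up to time $\tau(D)$, an It\^o process $X$ has bounded coefficients and a uniformly elliptic diffusion matrix. Then $\E\int_0^\theta|f(Y_t)|\,dt\le C\|f\|_{L^{d+1}(Q)}$ for Borel $f$, where $C$ depends only on $d$, $\operatorname{diam}D$ and those bounds. (Apply the scalar inequality to $\sum_i|f(\cdot,i)|$.) In particular $\E\theta\le C$.
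\item[(F2)] \emph{$L^p$ solvability} \cite[Theorem 9.15, Lemma 9.17]{GT}, \cite[Theorem IV.9.1]{LSU}. If $a$ is continuous and uniformly elliptic on $\bar D$, then $\partial_t+\Tr(a\nabla^2)$ is an isomorphism from $\cW_0$ onto $L^p(Q)$. This operator acts on each regime separately.
\end{itemize}

For a control $U$ in model $n$, started at $z$, define a finite measure $\mu$ on $Q\times\bU$ by
\[
\int F\,d\mu=\E_z^U\int_0^\theta e_t\int_\bU F(Y_t,\zeta)\,U_t(d\zeta)\,dt .
\]
For smooth $u$, It\^o's formula gives
\begin{equation}\label{ito}
\E_z^U[e_\theta\,u(Y_\theta)]=u(Y_0)+\int A_\zeta^nu\,d\mu .
\end{equation}
By (F1), both sides are continuous in $u\in\cW$, so \eqref{ito} holds on $\cW$ by density. Consequently,
\begin{equation}\label{rep}
\cJ_n^U(z)=u(Y_0)+\int\bigl(A_\zeta^nu+c_n\bigr)\,d\mu\qquad\text{for every }u\in g+\cW_0 .
\end{equation}

We first solve the linear equation of a fixed policy in the true model.

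\begin{lemma}\label{L:lin}
Under \textup{(A1)--(A3)} and \textup{(A5)}, for each $v\in\fM$ there is $u^v\in g+\cW_0$ such that
\[
A_vu^v+c_v=0\ \text{ a.e.},\qquad\|u^v\|_\cW\le C,\qquad u^v(Y_0)=\cJ^v(z).
\]
\end{lemma}

\begin{proof}
The operator $A_v$ differs from the isomorphism in (F2) by terms of order at most one, whose coefficients are bounded uniformly in $v$. These terms are compact, so $A_v\colon\cW_0\to L^p(Q)$ is Fredholm of index zero. Absorbing the gradient by interpolation, we also get
\[
\|u\|_\cW\le C\bigl(\|A_vu\|_{L^p}+\|u\|_\infty\bigr),\qquad u\in\cW_0 .
\]
Apply \eqref{ito} to the true model under $v$, started from an arbitrary point of $Q$. The left side vanishes, so (F1) gives $\|u\|_\infty\le C\|A_vu\|_{L^p}$. Thus $A_v$ is injective, hence invertible, and $\|A_v^{-1}\|\le C$. Take $u^v=g-A_v^{-1}(A_vg+c_v)$. The last assertion is \eqref{rep}.
\end{proof}

The next theorem is the basic estimate.

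\begin{theorem}\label{T:stop}
Under \textup{(A1)--(A3)}, \textup{(A5)} and \textup{(A6)}, the discrepancy of the stopped cost on $D\times\bS$ satisfies
\[
\Delta_n\le C\|\varepsilon_n\|_{L^p(D)}\qquad(n\le\infty).
\]
In particular, the stopped cost is uniformly robust on $D\times\bS$.
\end{theorem}

\begin{proof}
Fix $n$, $z$ and $U$, and disintegrate
\[
\mu(dy,d\zeta)=\nu(dy)\,v(y)(d\zeta).
\]
Extended by a constant outside $Q$, the kernel $v$ belongs to $\fM$. If $U$ is already in $\fM$, we may and do take $v=U$. By (F1), $\nu$ is absolutely continuous, so
\[
\int(A_\zeta u^v+c)\,d\mu=\int(A_vu^v+c_v)\,d\nu=0 .
\]
Subtracting this from \eqref{rep} with $u=u^v$ gives
\begin{equation}\label{key}
\cJ_n^U(z)-\cJ^v(z)=\int\bigl((\cL_\zeta^n-\cL_\zeta)u^v+c_n-c\bigr)\,d\mu .
\end{equation}
The integrand is bounded in absolute value by $C\varepsilon_n\bigl(1+\sum_j|u^v(\cdot,j)|+|\nabla u^v|+|\nabla^2u^v|\bigr)$. Since $p=2(d+1)$, (F1) and the Cauchy--Schwarz inequality yield
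\[
|\cJ_n^U(z)-\cJ^v(z)|\le C\|\varepsilon_n\|_{L^p(D)}\bigl(1+\|u^v\|_\cW\bigr)\le C\|\varepsilon_n\|_{L^p(D)} .
\]

This proves both parts of \eqref{def} once we know that $\cJ^v\ge\cJ^\circ$. The function $A_\zeta u^v(y)+c(y,\zeta)$ is Borel in $y$ and continuous on the compact set $\bU$, so it has a Borel minimizer $\hat v(y)$. Then $\hat v\in\fM^\circ$ and $A_{\hat v}u^v+c_{\hat v}\le A_vu^v+c_v=0$ a.e. By \eqref{rep}, $\cJ^{\hat v}(z)\le u^v(Y_0)=\cJ^v(z)$. The final assertion follows from \eqref{eps} and $\varepsilon_\infty=0$.
\end{proof}

\section{Analysis of the Discounted Cost}

It remains only to remove the stopping. By (A2), $\cL^n_\zeta(1+|x|^2)\le2C_0(1+|x|^2)$. Hence $e^{-2C_0t}(1+|X_t|^2)$ is a supermartingale in every model and under every control, and
\begin{equation}\label{loc}
\Prob_z^U(\tau_R\le t)\le e^{2C_0t}\,\frac{1+|x|^2}{1+R^2}.
\end{equation}

\begin{theorem}\label{T:disc}
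Under \textup{(A1)--(A3)}, \textup{(A5)} and \textup{(A6)}, the discounted cost is uniformly robust on every $K_r$. In particular, locally uniformly,
\[
V_\alpha^n\to V_\alpha\qquad\text{and}\qquad\cJ_\alpha^{v_n^*}\to V_\alpha ,
\]
where $v_n^*$ is any optimal stationary Markov control for model $n$.
\end{theorem}

\begin{proof}
Consider the stopped cost with $D=B_R$, $T=\infty$, $\beta=\alpha$ and $g=0$. For every $t>0$, it differs from $\cJ^U_{\alpha,n}(z)$ by at most
\begin{equation}\label{tail}
\frac M\alpha\,\E_z^Ue^{-\alpha\tau_R}\le\frac M\alpha\bigl(e^{-\alpha t}+\Prob_z^U(\tau_R\le t)\bigr).
\end{equation}
Choose $t$ large and then $R$ large. By \eqref{loc}, the bound is small uniformly in $n$, $U$ and $z\in K_r$. Now apply Theorem~\ref{T:stop} and Lemma~\ref{L:red}.
\end{proof}

\section{Analysis of the Ergodic Cost}

In this section we add the Lyapunov hypothesis of \cite{PR}.
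\begin{itemize}
\item[(A7)] There are a constant $\widehat C_0$ and functions $\cV\in C^2(\Rd\times\bS)$ and $\ell\in C(\Rd\times\bS\times\bU)$, both with compact sublevel sets, such that $\cL_\zeta^n\cV\le\widehat C_0-\ell$ for all $n\le\infty$.
\end{itemize}
After adding constants we may assume $\cV\ge0$ and $\ell\ge1$. It\^o's formula and Fatou's lemma give $\E_z^U\int_0^T\ell(X_t,S_t,U_t)\,dt\le\cV(z)+\widehat C_0T$. Thus, for all $n$, $U$ and $z$,
\begin{equation}\label{tight}
\limsup_{T\to\infty}\frac1T\int_0^T\Prob_z^U(|X_t|>r)\,dt\le\kappa(r):=\frac{\widehat C_0}{\inf_{|x|>r}\ell},
\end{equation}
and $\kappa(r)\to0$ as $r\to\infty$.

We need two more classical facts. Let $P$ be a scalar elliptic operator on a ball $B$, with uniformly continuous, uniformly elliptic leading coefficients and bounded lower-order coefficients. Let $u\in W^{2,p}(B)$.
\begin{itemize}
\item[(F3)] \emph{Interior estimate} \cite[Theorem 9.11]{GT}. If $B'\Subset B$, then $\|u\|_{W^{2,p}(B')}\le C(\|u\|_{L^p(B)}+\|Pu\|_{L^p(B)})$. The constant depends on $P$ only through these bounds and the modulus of continuity.
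\item[(F4)] \emph{Strong maximum principle} \cite[Theorem 9.6]{GT}. If the zeroth-order coefficient is nonpositive, $Pu\ge0$, $u\le0$, and $u$ vanishes at a point of $B$, then $u\equiv0$.
\end{itemize}

The following lemma concerns only the true model. It is the one place where (A4) is used.

\begin{lemma}\label{L:flat}
Under \textup{(A1)--(A5)} and \textup{(A7)}, for every $r>0$,
\[
\omega(\alpha,r):=\sup_{v\in\fM}\ \osc_{K_r}\ \alpha\cJ_\alpha^v\longrightarrow0\qquad\text{as }\alpha\downarrow0 .
\]
\end{lemma}

\begin{proof}
Let $\alpha_k\to0$ and $v_k\in\fM$. It suffices to find a subsequence along which $\alpha_k\cJ_{\alpha_k}^{v_k}$ converges uniformly on $K_r$ to a constant. By \eqref{tail}, choose $R_k>k+r$ so that the $\alpha_k$-discounted cost $u_k$ of $v_k$, stopped at $\tau_{R_k}$, is within $1$ of $\cJ_{\alpha_k}^{v_k}$ on $K_r$. By Lemma~\ref{L:lin}, $w_k=\alpha_ku_k$ satisfies
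\[
0\le w_k\le M,\qquad|\cL_{v_k}w_k|=\alpha_k|w_k-c_{v_k}|\le\alpha_kM\quad\text{on }B_{R_k}\times\bS .
\]
The coupling terms are bounded, so (F3) bounds $w_k$ in $W^{2,p}_{\rm loc}$. Along a subsequence, $w_k\to w$ weakly in $W^{2,p}_{\rm loc}$ and strongly in $C^1_{\rm loc}$. We may also assume that the lower-order coefficients of $\cL_{v_k}$ converge weak-$*$ in $L^\infty$ on every ball. The limit operator $\bar\cL$ annihilates constants and has rates $\bar m_{ij}\ge\breve m_{ij}$ for $i\ne j$. Moreover $\bar\cL w=0$, and $\bar\cL\cV\le-1$ outside some $K_\rho$. We show that $w$ is constant.

Suppose that $\varphi\le0$ on $\Rd\times\bS$, that $\bar\cL\varphi(\cdot,i)\ge0$ on a ball $B$, and that $\varphi(\cdot,i)$ has a zero in $B$. Discarding the nonpositive terms $\bar m_{ij}\varphi(\cdot,j)$, $j\neq i$, and applying (F4), we find
\begin{equation}\label{smp}
\varphi(\cdot,i)=0,\qquad\text{and hence}\qquad\bar\cL\varphi(\cdot,i)=\sum_{j\ne i}\bar m_{ij}\varphi(\cdot,j)=0\quad\text{a.e. on }B .
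\end{equation}

First take $\varphi=w-\delta\cV-\max(w-\delta\cV)$ with $\delta>0$. Outside $K_\rho$ we have $\bar\cL\varphi\ge\delta$, so by \eqref{smp} the maximum is attained in $K_\rho$. Thus $w-\delta\cV\le\max_{K_\rho}w$ everywhere. Letting $\delta\downarrow0$ shows that $w$ attains its supremum.

Next take $\varphi=w-\max w$, and let $\bS_1\neq\emptyset$ be the set of regimes in which $\varphi$ has a zero. By \eqref{smp}, $\varphi$ vanishes on $\Rd\times\bS_1$, and $\bar m_{ij}=0$ a.e. for $i\in\bS_1$, $j\notin\bS_1$. Now (A4) forces $\bS_1=\bS$.
\end{proof}

We can now pass from the discounted cost to the ergodic cost by averaging.

\begin{theorem}\label{T:erg}
Under \textup{(A1)--(A7)}, the ergodic cost is uniformly robust on $\Rd\times\bS$, and $\cE^v(z)$ does not depend on $z$ when $v\in\fM$. In particular,
\[
\cE_n^*\to\cE^*\qquad\text{and}\qquad\cE^{v_n^*}\to\cE^* ,
\]
where $v_n^*$ is any optimal stationary Markov control for model $n$.
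\end{theorem}

\begin{proof}
Fix $\alpha,r>0$ and $z_0=(0,1)$. Let $\Delta_n^{\alpha,r}$ be the discrepancy of the discounted cost on $K_r$, and put $\delta_n=\omega(\alpha,r)+\alpha\Delta_n^{\alpha,r}$. For a control $U$ in model $n\le\infty$, define
\[
\gamma(t)=\E_z^Uc_n(X_t,S_t,U_t),\qquad
Z_t=\E_z^U\Bigl[\alpha\int_t^\infty e^{-\alpha(s-t)}c_n(X_s,S_s,U_s)\,ds\Bigm|X_t,S_t\Bigr].
\]
The function $\bar\gamma(t)=\E Z_t$ lies in $[0,M]$ and satisfies $\bar\gamma'=\alpha(\bar\gamma-\gamma)$ a.e. Hence $|\int_0^T(\bar\gamma-\gamma)\,dt|\le M/\alpha$, and
\[
\cE_n^U(z)=\limsup_{T\to\infty}\frac1T\int_0^T\E Z_t\,dt .
\]

Conditionally on $(X_t,S_t)$, the process after time $t$ is an admissibly controlled process started at $(X_t,S_t)$. Therefore, on $\{|X_t|\le r\}$, Theorem~\ref{T:disc} gives $Z_t\ge\alpha V_\alpha(z_0)-\delta_n$. If $U=v\in\fM$, then $Z_t=\alpha\cJ^v_{\alpha,n}(X_t,S_t)$, so $|Z_t-\alpha\cJ_\alpha^v(z_0)|\le\delta_n$ on the same event. On its complement we use $0\le Z_t\le M$ and \eqref{tight}. With $\eta_n=\delta_n+M\kappa(r)$, we obtain for every $z$
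\begin{equation}\label{avg}
|\cE_n^v(z)-\alpha\cJ_\alpha^v(z_0)|\le\eta_n,\qquad\cE_n^U(z)\ge\alpha V_\alpha(z_0)-\eta_n .
\end{equation}

Since $V_\alpha=\inf_{\fM^\circ}\cJ_\alpha^v$, using \eqref{avg} for both $n$ and $\infty$ bounds the ergodic discrepancy:
\[
\Delta_n\le\eta_n+\eta_\infty=\alpha\Delta_n^{\alpha,r}+2\omega(\alpha,r)+2M\kappa(r).
\]
Choose $r$ large, then $\alpha$ small, and then $n$ large or infinite. This proves uniform robustness. Likewise $\osc\cE^v\le2\eta_\infty$ is arbitrarily small, so $\cE^v$ is constant. The two limits now follow from \eqref{concl}, which holds uniformly in $z$.
\end{proof}

\section{Finite Horizon Cost}

Here we use the parabolic case of Theorem~\ref{T:stop}.

\begin{theorem}\label{T:fin}
Under \textup{(A1)--(A3)}, \textup{(A5)} and \textup{(A6)}, the finite-horizon cost with bounded Borel $c_T$ is uniformly robust on every $K_r$. In particular, locally uniformly,
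\[
\cJ_{T,n}^*\to\cJ_T^*\qquad\text{and}\qquad\cJ_T^{v_n^*}\to\cJ_T^* ,
\]
where $v_n^*$ is any optimal Markov control for model $n$.
\end{theorem}

\begin{proof}
Let $\eta>0$ and $R>r$. Let $g$ be a mollification of $c_T$, and put
\[
G=\{x\in B_R:\max_i|g(x,i)-c_T(x,i)|>\eta\}.
\]
The stopped cost with $D=B_R$, horizon $T$, $\beta=0$ and this $g$ differs from $\cJ_{T,n}^U(z)$ by at most
\[
\eta+\bigl(MT+2\sup|c_T|\bigr)\bigl(\Prob_z^U(\tau_R\le T)+\Prob_z^U(X_T\in G,\ T<\tau_R)\bigr).
\]
By \eqref{loc}, the first probability is uniformly small for large $R$. Fix such an $R$ and refine the mollification. If $c_T$ is continuous, $G$ becomes empty. In general $|G|\to0$, and the second probability is uniformly small by Lemma~\ref{L:ac}. Apply Theorem~\ref{T:stop} and Lemma~\ref{L:red}.
\end{proof}

\section{Control up to an Exit Time}

For smooth data the exit-time cost is itself a stopped cost.

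\begin{theorem}\label{T:exit}
Under \textup{(A1)--(A3)}, \textup{(A5)} and \textup{(A6)}, with $\cO$ a bounded domain and $\beta,h$ continuous, the exit-time cost is uniformly robust on every compact $K\subset\cO\times\bS$. In particular, at every point of $\bar\cO\times\bS$,
\[
\cJ_{e,n}^*\to\cJ_e^*\qquad\text{and}\qquad\cJ_e^{v_n^*}\to\cJ_e^* ,
\]
where $v_n^*$ is any optimal stationary Markov control for model $n$.
\end{theorem}

\begin{proof}
On $\partial\cO\times\bS$ all costs equal $h$. The function $h$ is a uniform limit of restrictions of smooth functions, so by Lemma~\ref{L:red}(ii) we may assume that it is smooth on $\Rd\times\bS$. If $\cO$ is $C^{1,1}$, the result is then Theorem~\ref{T:stop}.

For general $\cO$, take smooth domains $D_k\Subset\cO$ increasing to $\cO$, with $K\subset D_1\times\bS$. Let $\cJ_{n,k}$ be the cost stopped at $\tau(D_k)$, with $g=h$. By It\^o's formula for $h$,
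\[
|\cJ_{e,n}^U(z)-\cJ_{n,k}^U(z)|\le C\,\E_z^U[\tau(\cO)-\tau(D_k)].
\]
For each $U$ this tends to zero, because $\tau(D_k)\uparrow\tau(\cO)$ and $\E\tau(\cO)<\infty$. For $U\in\fM$ and $z\in K$, Lemma~\ref{L:exh} bounds it by numbers $\eta_k\to0$ that do not depend on $n$, $U$ or $z$.

Theorem~\ref{T:stop}, with model $n$ in the role of the true model, gives $\cJ_{n,k}^U\ge\inf_{\fM^\circ}\cJ_{n,k}^v$. Letting $k\to\infty$, we get $\cJ_{e,n}^U\ge\inf_{\fM^\circ}\cJ_{e,n}^v$ on $K$. Hence, by Theorem~\ref{T:stop} on $D_k$,
\[
\Delta_n\le\sup_{v\in\fM}\sup_K|\cJ_{e,n}^v-\cJ_e^v|\le2\eta_k+C(D_k)\,\|\varepsilon_n\|_{L^p(D_k)}
\]
for all $k$ and all $n\le\infty$. This proves the theorem.
\end{proof}

Near-optimal policies need no separate argument.

\begin{corollary}
Under the hypotheses of any one of Theorems~\ref{T:disc}, \ref{T:erg}, \ref{T:fin} and \ref{T:exit}, let $v_n\in\fM$ be $\epsilon$-optimal at $z$ for model $n$, where $\epsilon>0$. Then $v_n$ is $(\epsilon+o(1))$-optimal at $z$ for the true model, and so $3\epsilon$-optimal for large $n$.
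\end{corollary}

\begin{proof}
Take $v=v_n$ in \eqref{concl}.
\end{proof}

\section{Examples}

The two examples below justify Remark~\ref{R:reading}. In both, $d=N=1$, $\sigma_n=\sigma=1$ and $b=0$.

\begin{example}[Constants depending on $n$]
Let $\bU$ be a single point and $c_n=c=\min(x^2,1)$. Let $b_n(x)=-n^5x\chi(nx)$, where $\chi\ge0$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. Each model satisfies (A1)--(A5), and $b_n\to0$ at every point. For $|x|\le1/n$,
\[
\cL^nx^4=6x^2-4n^5x^4\le3n^{-5}.
\]
Starting from $0$, It\^o's formula gives $\Prob(\tau_{1/n}\le t)\le3t/n$. Hence $V_\alpha^n(0)\to0$, whereas $V_\alpha(0)>0$.
\end{example}

\begin{example}[Null set depending on the actions]
Let $\bU=[0,1]$, $b_n=0$, $c=1$ and $c_n(x,\zeta)=\min(1,n|x-\zeta|)$. If $\zeta_n\to\zeta$, then $c_n(x,\zeta_n)\to1$ for every $x\ne\zeta$. However, a policy with $v(x)=x$ on $[0,1]$ pays nothing there. Thus
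\[
\sup_nV_\alpha^n(0)\le\int_0^\infty e^{-\alpha t}\,\Prob(W_t\notin[0,1])\,dt<\frac1\alpha=V_\alpha(0).
\]
\end{example}

\section{Conclusion}

Under (A1)--(A6), with (A7) added for the ergodic cost, the continuity and robustness theorems of \cite{PR} all come from the identity \eqref{key}. Switching enters that identity only as a bounded term of order zero. Irreducibility is needed only for the ergodic cost, and only in the true model. The argument gives a linear error bound for stopped costs. It gives no rate in the ergodic case, where a quantitative form of Lemma~\ref{L:flat} would be required.

\appendix
\section{Discontinuous terminal costs and nonsmooth domains}

Assume (A1)--(A3), (A5) and (A6). The matrices $a_n$ are uniformly Lipschitz on bounded sets. Let $D$ be a smooth subdomain of a fixed ball, and let $u\in W^{2,p}(D\times\bS)$ vanish on $\partial D$. Integration by parts and Young's inequality give
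\begin{equation}\label{energy}
\sum_i\int_Du\,\cL_v^nu\,dx\le-C^{-1}\|\nabla u\|_{L^2}^2+C\|u\|_{L^2}^2 ,
\end{equation}
with $C$ independent of $D$, $n$ and $v$.

\begin{lemma}\label{L:ac}
Let $0<T<\infty$ and $r<R$. For all $n\le\infty$, admissible $U$, $z\in K_r$ and Borel $G\subset B_R$,
\[
\Prob_z^U(X_T\in G,\ T<\tau_R)\le C|G|^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $g\in C_c^\infty(B_R)$ with $0\le g\le1$. Apply Section~3 with $D=B_R$, with model $n$ as the true model, and with zero running cost and discount. The right side of \eqref{key} vanishes, so
\[
\E_z^U[g(X_T);\,T<\tau_R]=u(0,z),
\]
where $u=u^v$ for some Markov control $v$. Here $0\le u\le1$ and $\partial_tu+\cL_v^nu=0$. By \eqref{energy} and Gronwall's inequality,
\[
\|u\|_{L^p(Q)}^p\le C\|u\|_{L^2(Q)}^2\le C\int g\,dx .
\]
Apply the parabolic version of (F3) \cite[\S IV.10]{LSU} in each regime, with the coupling terms on the right side. It bounds the $W^{1,2,p}$ norm of $u$ on $(0,T/2)\times B_r\times\bS$ by $C\|u\|_{L^p(Q)}$. Sobolev embedding then gives $u(0,z)\le C(\int g\,dx)^{1/p}$. Letting $g$ increase to the indicator of $G$ proves the claim for open $G$. Outer regularity of Lebesgue measure gives the general case.
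\end{proof}

\begin{lemma}\label{L:exh}
Let smooth domains $D_k\Subset\cO$ increase to the bounded domain $\cO$, and let $K\subset D_1\times\bS$ be compact. Then $\E_z^v[\tau(\cO)-\tau(D_k)]\to0$, uniformly in $n\le\infty$, stationary Markov $v$, and $z\in K$.
\end{lemma}

\begin{proof}
Let $q_k^{n,v}(z)=\E_z^v\tau(D_k)$ in model $n$. By (F1), these functions are uniformly bounded. By Lemma~\ref{L:lin}, they solve $\cL_v^nq=-1$ in $D_k\times\bS$, and they vanish outside that set. By \eqref{energy}, they are bounded in $H_0^1(\cO\times\bS)$.

If the lemma fails, there are $n_k$, $v_k$ and $l_k>k$ such that $\varphi_k=q_{l_k}^{n_k,v_k}-q_k^{n_k,v_k}\ge0$ satisfies $\inf_k\max_K\varphi_k>0$. We have $\cL_{v_k}^{n_k}\varphi_k=0$ in $D_k\times\bS$. Pass to a subsequence as in Lemma~\ref{L:flat}, arranging also that $a_{n_k}$ converges uniformly on $\bar\cO$. The limit is a bounded function $\varphi\ge0$ in $H_0^1\cap W^{2,p}_{\rm loc}$, not identically zero, with
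\[
P_i\varphi(\cdot,i)+\sum_j\bar m_{ij}\varphi(\cdot,j)=0\quad\text{in }\cO .
\]
Here $P_i=\Tr(\bar a(\cdot,i)\nabla^2)+\bar b(\cdot,i)\cdot\nabla$, with $\bar a$ Lipschitz and uniformly elliptic and $\bar b$ bounded.

Take $\psi(x)=\kappa_1-\kappa_2e^{\kappa_3x_1}$. Choosing $\kappa_3$, $\kappa_2$, $\kappa_1$ large, in that order, gives $P_i\psi\le-M$ and $\psi\ge1$ on $\cO$. Let $\lambda=\sup\varphi/\psi\in(0,\infty)$. For each $i$, the numbers $M\delta_{ij}+\bar m_{ij}$ are nonnegative and sum to $M$. Therefore
\[
(P_i-M)\varphi(\cdot,i)\ge-M\lambda\psi\ge(P_i-M)\bigl(\lambda(\psi-1)\bigr).
\]
Since $\bar a$ is Lipschitz, $P_i-M$ can be written in divergence form with bounded drift and negative zeroth-order coefficient. For such an operator on any bounded domain, an $H^1$ subsolution whose positive part lies in $H_0^1$ is nonpositive \cite[Theorem 8.1]{GT}. Hence $\varphi\le\lambda(\psi-1)$. This gives $\lambda\le\lambda(1-1/\sup\psi)$, a contradiction.
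\end{proof}

\end{document}
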